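# Nearly tight worst-case bounds on modeling and solving the periodic maintenance problem exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The periodic maintenance problem (PMP) asks for a cheapest cyclic schedule of length $T$ for servicing $m$ machines. Grigoriev, van de Klundert and Spieksma proposed a set-partitioning formulation with about $m2^T$ variables, and smaller formulations with weaker relaxations. We ask how small a linear program for PMP can be if it has no integrality gap and its constraints depend only on $m$ and $T$. Size $O(mT^3 2^T)$ suffices. We prove, without complexity assumptions, that size $2^{\Omega(T/\log T)}$ is necessary in the worst case. The same lower bound holds for the running time of exact algorithms under the Exponential Time Hypothesis, and PMP is NP-hard even when all numbers, including $T$, are given in unary. The hard instances have $m=\Theta(T)$, positive service costs, and $T$ divisible by a fixed constant. The proofs rest on an embedding of cut problems into PMP with a nearly linear cycle length.

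*Keywords:* Combinatorial optimization; Scheduling; Extended formulations; Cut polytope; Lower bounds

## 1. Introduction

Preventive maintenance is usually planned on a calendar that repeats every week, month or year. The cycle length is then a moderate number, and a model whose size is polynomial in this number is acceptable. Grigoriev et al. (2006) took this view when they introduced the periodic maintenance problem. They gave a flow formulation (*FF*) with $O(mT^2)$ variables, and a set-partitioning formulation (*SP*) with a variable for each machine and each non-empty set of periods. They proved that the relaxation of *SP* is at least as strong as that of *FF*. On many of their test instances both relaxations attain the integer optimum.

This suggests that further variables or valid inequalities might close the gap altogether, at a size far below that of *SP*. The structure of the problem adds to this hope: a machine is described by only two numbers, and no period differs from any other. We show that the exponent $T$ in the size of *SP* is nevertheless unavoidable for an exact formulation, up to a logarithmic factor.

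### 1.1. Problem description

There are $m$ machines and $T\ge m$ periods, arranged in a cycle. A *schedule* assigns each period to at most one machine, and gives each machine at least one period. The cyclic distances between consecutive services of a machine are its *gaps*. A gap of length $g$ of machine $i$ costs $b_i+a_i\binom g2$, for given integers $a_i>0$ and $b_i\ge0$. PMP asks for a schedule of minimum total cost. We denote this cost by $OPT$.

Let $k_i$ be the number of services of machine $i$, and $Q_i$ the sum of the squares of its gaps. The vector $(k_i,Q_i)_{i\le m}$ is the *profile* of the schedule. The cost equals

$$\sum_i\bigl(b_ik_i+a_i(Q_i-T)/2\bigr).\tag{1}$$

Any quadratic polynomial, summed over the gaps of a machine, is an affine function of the profile. For instance, $\sum(g-q)^2=Q_i-2qT+q^2k_i$.

**Example.** Take $T=6$ and the schedule $(1,2,1,\text{idle},1,2)$. Then $(k_1,Q_1)=(3,12)$ and $(k_2,Q_2)=(2,20)$, so the cost is $3b_1+3a_1+2b_2+7a_2$. The equation $Q_1-4T+4k_1=0$ certifies that all gaps of machine 1 equal 2.

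A *linear formulation* for $(m,T)$ consists of a polyhedron, a point $x^S$ in it for every schedule $S$, and an affine objective for every $(a,b)$ whose value at each $x^S$ is the cost of $S$. Its *size* is the number of inequalities describing the polyhedron. It is *exact* if its minimum equals $OPT$ for all $(a,b)$. The variables and coefficients are arbitrary, but the constraints may not depend on $(a,b)$. The relaxations of *FF* and *SP* are of this kind, with any valid inequalities added.

Our results are the following.

- There is always an exact formulation of size $O(mT^32^T)$ (Theorem 2).
- For all large $T$ divisible by a fixed constant, and a suitable $m=\Theta(T)$, every exact formulation has size $2^{\Omega(T/\log T)}$ (Theorem 3). Allowing a sufficiently small inverse polynomial error still requires size $2^{\Omega(\sqrt{T/\log T})}$ (Theorem 4).
- PMP is strongly NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(T/\log T)}$ (Theorem 5).

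Section 2 discusses earlier work. Section 3 contains the main construction. Section 4 applies it to formulations and Section 5 to algorithms. Section 6 concludes.

## 2. Literature review

Anily et al. (1998) study the problem with a free cycle length and no service costs. Bar-Noy et al. (2002) allow service costs and give constant-factor approximations. Kenyon et al. (2000) give an approximation scheme when these costs are bounded. For a prescribed cycle length, Grigoriev and van de Klundert (2011) show that a formulation from Grigoriev et al. (2006) has a bounded integrality gap, and Todosijević et al. (2016) develop a local search method. We know of no earlier lower bound on the size of formulations for PMP.

Such bounds are proved through the connection with nonnegative rank due to Yannakakis (1991). Fiorini et al. (2015) obtain an exponential bound for the cut polytope, and Braun et al. (2015) extend it to approximate formulations. Avis and Tiwary (2015) transfer bounds between problems by means of faces and graph minors. Göös et al. (2018) give explicit polytopes of dimension $n$ that need $2^{\Omega(n/\log n)}$ inequalities. We take the rank bounds of Göös et al. and Braun et al. as given. Our contribution is to realize their matrices in PMP with a short cycle.

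Concerning complexity, Grigoriev et al. (2006) derive the NP-hardness of PMP from a reduction of Bar-Noy et al. (2002). That reduction is number-theoretic and produces exponentially long cycles. It therefore does not exclude an algorithm or a formulation that is polynomial in $m$ and $T$. The related pinwheel problem was recently shown to be NP-hard (Kleinberg and Mishra, 2026) and PSPACE-complete (Fotakis et al., 2026), but there the cycle length is not part of the input.

One of our steps chains pairs of periods with prescribed differences into paths. This idea appears in the hardness proof of Yu et al. (2004) for a flow shop with delays.

## 3. Modeling cuts by schedules

Let $G$ be a graph on the vertices $1,\dots,n$. A set of edges is *monotone* if it can be listed as $u_1v_1,u_2v_2,\dots$ with $u_1<u_2<\cdots$ and $v_1<v_2<\cdots$. We call $G$ *$h$-monotone* if its edges can be partitioned into $h$ monotone sets. This is a variant of the queue layouts of Heath and Rosenberg (1992).

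A vector $\sigma\in\{-1,1\}^n$ *cuts* an edge $uv$ if $\sigma(u)\ne\sigma(v)$. For integer edge weights $c$, of either sign, $c(\sigma)$ denotes the total weight of the edges cut.

We model the minimization of $c(\sigma)$ on an $h$-monotone graph in stages. Let $\mathcal S_0$ be the set of all schedules. For $l=1,\dots,4$ we define an affine function $\Phi_l$ of the profile such that

$$\Phi_l(S)=0\quad\text{or}\quad\Phi_l(S)\ge 1/T\qquad\text{for every }S\in\mathcal S_{l-1},\tag{2}$$

and we put $\mathcal S_l=\{S\in\mathcal S_{l-1}:\Phi_l(S)=0\}$.

The first two stages create an interval in which most machines cannot be serviced. This interval pushes the services of those machines together, and the third stage uses that pressure to prescribe their gaps. After the fourth stage only schedules that represent cuts remain. Section 3.5 merges the stages into one cost function.

### 3.1. The machines

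Let $F=h+1$, let $R\ge100Fn$ be an integer, and set

$$L=2R+1,\qquad d=L+1,\qquad D=2d,\qquad N=64FD,\qquad T=6N=1536F(R+1).$$

Give vertex $v$ the number $p(v)=R-3n+3v-1$. The $2n$ numbers $p(v)$ and $p(v)+1$ are distinct and lie in $(R-3n,R]$.

We define $F$ families of pairs, called *links*. Family 1 contains a *vertex link* $(p(v),p(v)+1)$ for each vertex $v$. Each monotone set gives one further family, with an *edge link* $(p(u),p(v))$ for each edge $uv$ in its list. Number the links $j=1,\dots,J$, family by family and in increasing order within each family. Then $J\le Fn$.

Put $\kappa_f=4F+2f-1$ and $\kappa'_f=8F+2f-1$. If link $j$ is the pair $(p_j,p'_j)$ of family $f$, let

$$\alpha_j=\kappa_fD+p_j-j,\qquad \beta_j=\kappa'_fD+p'_j-j,\qquad \gamma_j=N/2-2j-\alpha_j-\beta_j.\tag{3}$$

Within a family, both entries of a link increase by at least 3 at each step. Between families, $\kappa_f$ and $\kappa'_f$ increase by at least 2. Also $\alpha_j+j<6FD-1$ and $\beta_j+j<10FD$. Hence

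$$\alpha_{j+1}\ge\alpha_j+2,\quad \beta_{j+1}\ge\beta_j+2,\quad \alpha_j>\frac N{16},\quad\beta_j>\frac N8,\quad\gamma_j-1>\frac N4.\tag{4}$$

There are three groups of machines.

*Frame machines.* These are four machines $X$, $Y$, $Z_1$ and $Z_2$.

*Regular machines.* Each has a *stride* $q$, and is meant to have all its gaps equal to $6q$. Table 1 lists them.

**Table 1.** The regular machines

| Stride | Number of machines |
|---|---|
| $d$ | $1$ |
| $D$ | $L$ |
| $2D$ | $L-2n$ |
| $N/2$ | $(16F-1)L+32Fn-2J$ |

With the intended gaps, the regular machines occupy $N-2L-4J$ periods in total.

*Chords.* These $R+2J$ machines are meant to be serviced twice. Each has a *target* $\omega\in[4,N/2)$.

- There are $R-J$ *short* chords, with targets $2J+2,2J+4,\dots,2R$.
- A vertex link $j$ has a first, a second and a third chord, with targets $N/2-\alpha_j$, $N/2-\beta_j$ and $N/2-\gamma_j$.
- An edge link $j$ has three chords in the same way, with targets $N/2-\alpha_j-\frac12$, $N/2-\beta_j$ and $N/2-\gamma_j+\frac12$.

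### 3.2. Creating a shutdown

Let $\Phi_1$ be the sum of $(g-2)(g-3)$ over the gaps of $X$, of $(g-6)^2$ over the gaps of $Z_1$ and $Z_2$, and of $(g-6q)^2$ over the gaps of each regular machine with stride $q$. This is a nonnegative integer, so (2) holds for $l=1$. In $\mathcal S_1$ the gaps of $X$ are 2 or 3, and the other machines just listed are exactly periodic.

Let $E$ be the sum of $(g-6)^2$ over the gaps of $Y$, and define the integer

$$\Phi_2=(2L-1)E-4(k_X-2N)+2.$$

We divide the cycle into the $N$ *blocks* $\{6t,\dots,6t+5\}$.

**Lemma 3.1.** *On $\mathcal S_1$ we have $\Phi_2\ge0$. If $\Phi_2=0$, then after a rotation the frame machines fill $L$ consecutive blocks completely. In every other block they leave exactly one period, always with the same residue modulo 6.*

**Proof.** After a rotation, $Z_1$ and $Z_2$ occupy the residues $\{1,4\}$, $\{4,5\}$ or $\{1,5\}$ modulo 6.

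In the first case, a gap of length 2 takes $X$ from the residues $\{0,3\}$ to $\{2,5\}$, from which it cannot return. In the second case, $X$ can neither leave residue 2 nor reach residue 1, so it uses only 0 and 3. In both cases all gaps of $X$ equal 3. Thus $k_X=2N$ and $\Phi_2\ge2$.

In the third case, the possible moves of $X$ are $0\to3\to0$ and $0\to2\to4\to0$. So in each block $X$ uses $\{0,3\}$ or $\{0,2,4\}$, and $k_X-2N$ counts the blocks of the second type.

Call a block *closed* if $Y$ uses residue 3 in it, and *skipped* if $Y$ is not serviced in it. Every block of the second type is closed or skipped. A closed block is filled by the frame machines. Let $s$ be the number of skipped blocks, and let $r_1,\dots,r_\rho$ be the lengths of the maximal runs of closed blocks. The machine of stride $d$ is serviced in every $d$th block, so $r_i\le L$.

We claim that $E\ge2\rho+s$. Each run is entered by one gap of $Y$ and left by one gap of $Y$. If such a gap skips no block, it has only one of these roles and has length 5 or 7, so it contributes 1 to $E$. Any gap that skips $s'\ge1$ blocks has at most two roles and has length at least $6s'+4$. It contributes at least $(6s'-2)^2\ge s'+2$. This proves the claim.

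Using the claim and $k_X-2N\le s+\sum_i r_i$, we obtain

$$\Phi_2\ \ge\ 2+\sum_{i=1}^{\rho}\bigl(4(L-r_i)-2\bigr)+(2L-5)(E-2\rho).\tag{5}$$

A run of length $L$ contributes $-2$ to the sum, and any other run contributes at least 2. There are at most $N/d=128F$ runs of length $L$. Since $L>200F$, it follows that $\Phi_2>0$ whenever $E>2\rho$.

Suppose that $E=2\rho$. Then $s=0$, so the frame machines leave at most one period in each block. Every chord needs at least one period. The regular machines and the chords therefore need at least

$$(N-2L-4J)+(R+2J)>N-2L$$

periods. Hence at most one run has length $L$, and (5) gives $\Phi_2\ge0$.

Equality requires $\rho=1$, $r_1=L$ and $E=2$. The two gaps at the ends of the run then account for all of $E$, so all other gaps of $Y$ equal 6. Outside the run, $Y$ thus always uses the same one of the residues 2 and 4, and the other is left over. □

This proves (2) for $l=2$. Now consider a schedule in $\mathcal S_2$. We identify each period left by the frame with the index $t$ of its block, called its *position*. We number the blocks modulo $N$ so that the closed blocks, the *shutdown*, are $N/2+[-R,R]$. Positions are represented in $(-N/2,N/2)$. A regular machine with stride $q$ occupies a residue class of positions modulo $q$.

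To avoid the shutdown, the machine of stride $d$ must occupy the classes $\pm(R+1)$ modulo $D$. Exactly $L$ further classes modulo $D$ avoid the shutdown, and the machines of stride $D$ take all of them. Consequently,

$$\text{every remaining position is within distance }R\text{ of a multiple of }D.\tag{6}$$

For $|x|\le R$, call the class $D+x$ modulo $2D$ *column $x$*. The class $x$ modulo $2D$ meets the shutdown, so each machine of stride $2D$ occupies a column. Exactly $2n$ columns are not occupied by such a machine. We call them *open*.

All strides divide $N/2$, so the positions used by the regular machines are invariant under a shift by $N/2$. They miss the shutdown, and hence they also miss $[-R,R]$. By counting, the positions left for the chords, which we call *free*, are $[-R,R]$ together with $2J$ pairs $\{u,u-N/2\}$, where $R<u<N/2-R$. We call these $2J$ numbers $u$ *junctions*. Wherever the junctions lie,

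$$\sum_{t\text{ free}}|t|=R(R+1)+JN=:\Pi.\tag{7}$$

### 3.3. Prescribing the spans

The *span* $w_i$ of chord $i$ is its largest position minus its smallest position. Let $e_i=0$ if its target $\omega_i$ is an integer, and $e_i=\frac12$ otherwise. Define

$$\Phi_3=\Pi+\sum_{\text{chords }i}\frac{Q_i/36+\omega_i^2k_i-N^2-e_i}{2(N-2\omega_i)}.$$

**Lemma 3.2.** *Property (2) holds for $l=3$. A schedule of $\mathcal S_2$ belongs to $\mathcal S_3$ if and only if each chord $i$ has exactly two positions, one positive and one negative, and satisfies $|w_i-\omega_i|\le\frac12$. The chords then occupy all nonzero free positions.*

**Proof.** Put $\eta_i=Q_i/36+\omega_i^2k_i+2(N-2\omega_i)w_i-N^2$. Then

$$\Phi_3=\sum_i\frac{\eta_i-e_i}{2(N-2\omega_i)}+\Bigl(\Pi-\sum_iw_i\Bigr).\tag{8}$$

We bound $\eta_i$, omitting the index. If $k=1$, then $w=0$ and $\eta=\omega^2$. If $k\ge2$, the gaps measured in blocks are $N-w$ and $k-1$ numbers with sum $w$. Therefore

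$$Q/36\ge(N-w)^2+\frac{w^2}{k-1},$$

with equality when $k=2$. For $k=2$ this gives $\eta=2(w-\omega)^2$. For $k\ge3$, minimizing over $w$ gives

$$\eta\ge\frac{k}{k-1}w^2-4\omega w+k\omega^2\ge\frac{(k-2)^2}{k}\,\omega^2\ge\frac{\omega^2}3.$$

Recall that $\omega\ge4$. Thus $\eta_i-e_i=0$ if $k_i=2$ and $|w_i-\omega_i|\le\frac12$, and $\eta_i-e_i\ge1$ in all other cases.

The span of a chord is at most the sum of $|t|$ over its positions. By (7), the last term of (8) is a nonnegative integer. Hence $\Phi_3$ is zero or at least $1/(2N)$.

There are $2R+4J$ nonzero free positions, which is twice the number of chords. When every chord has two positions, the last term of (8) therefore vanishes exactly when every chord has one positive and one negative position. □

### 3.4. From chords to cuts

Consider a schedule in $\mathcal S_3$. Both positions of a short chord have absolute value below $2R$, so by (6) they lie in $[-R,R]$. The chord of span $2R$ must use $\pm R$. By induction, the chord of span $2r$ uses $\pm r$, for $r=R,R-1,\dots,J+1$.

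View each remaining chord, with positions $u>0$ and $v-N/2<0$, as an arc from $u$ to $v$. Its *length* is $v-u=N/2-w>0$. One arc leaves each *source* $1,\dots,J$, and one arc enters each *sink* $N/2-1,\dots,N/2-J$. Each junction has one entering and one leaving arc. The arcs therefore form $J$ disjoint paths from the sources to the sinks.

By Lemma 3.2, the three arcs of link $j$ have lengths

$$\alpha_j+y_j,\qquad\beta_j,\qquad\gamma_j-y'_j,$$

where $y_j,y'_j\in\{0,1\}$ for an edge link, and $y_j=y'_j=0$ for a vertex link. An arc of length $z$ has $Q/36=N^2/2+2z^2$. For an edge link whose first and third chords have sums of squares $Q$ and $Q'$, we thus have

$$y_j=\frac{Q/36-N^2/2-2\alpha_j^2}{4\alpha_j+2},\qquad y'_j=\frac{N^2/2+2\gamma_j^2-Q'/36}{4\gamma_j-2}.$$

We use these formulas to regard $y_j$ and $y'_j$ as affine functions of the profile of any schedule. Define

$$\Phi_4=\sum_{r=1}^J\sum_{j\le r}(y'_j-y_j).$$

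**Lemma 3.3.** *On $\mathcal S_3$, the value of $\Phi_4$ is a nonnegative integer. In $\mathcal S_4$ we have $y_j=y'_j$ for all $j$, and the three arcs of link $j$ form a path from $j$ to $N/2-j$.*

**Proof.** Every path is shorter than $N/2$. By (4), no path contains two third chords. As there are $J$ paths, each contains exactly one. Again by (4), no path then has room for two second chords, so each contains exactly one. The same now follows for the first chords.

Take the $r$ paths that contain the third chords of the links $1,\dots,r$. They have distinct sources and distinct sinks, so their total length is at most $\sum_{j\le r}(N/2-2j)$. By (4), the sequences $\alpha_j+y_j$ and $\beta_j$ are strictly increasing. The total length is therefore at least

$$\sum_{j\le r}(\alpha_j+y_j+\beta_j+\gamma_j-y'_j)=\sum_{j\le r}(N/2-2j)-\sum_{j\le r}(y'_j-y_j).$$

Hence $\sum_{j\le r}(y'_j-y_j)\ge0$. If this sum is zero, both bounds are attained. The $r$ paths then use the sources $1,\dots,r$, the sinks $N/2-1,\dots,N/2-r$, and the chords of the links $1,\dots,r$. When $\Phi_4=0$ this holds for every $r$, which proves the lemma. □

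Property (2) is now established for all four stages. The order of the arcs on a path is still undecided, and this order encodes a cut.

**Lemma 3.4.** *For every schedule in $\mathcal S_4$ there is a $\sigma\in\{-1,1\}^n$ such that an edge link has $y_j=0$ exactly when $\sigma$ cuts its edge. Conversely, every $\sigma$ arises in this way from a schedule $S_\sigma\in\mathcal S_4$.*

**Proof.** Consider link $j$ of family $f$, and write $\hat p_j=p_j+y_j$. Suppose its third chord is not in the middle of its path. By (3), one of its junctions is then congruent to $\pm(\hat p_j+p'_j-j)$ modulo $D$. But

$$R<2(R-3n)-J<\hat p_j+p'_j-j<2R<D-R,$$

which contradicts (6). So the third chord is in the middle, and the two junctions are

$$\kappa_fD+\hat p_j\quad\text{and}\quad N/2-\kappa'_fD-p'_j,\tag{9}$$

or

$$\kappa'_fD+p'_j\quad\text{and}\quad N/2-\kappa_fD-\hat p_j.\tag{10}$$

The numbers $\kappa_f$ and $\kappa'_f$ are odd, and $2D$ divides $N/2$. Thus (9) requires the columns $\hat p_j$ and $-p'_j$ to be open, while (10) requires the columns $p'_j$ and $-\hat p_j$ to be open.

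Let $x$ be one of the $2n$ numbers $p(v)$, $p(v)+1$. The vertex links show that at least one of the columns $x$ and $-x$ is open. Only $2n$ columns are open, so exactly one of the two is. Write it as $\tau(x)\,x$, with $\tau(x)\in\{-1,1\}$. Every link now satisfies

$$\tau(\hat p_j)\ne\tau(p'_j).\tag{11}$$

Put $\sigma(v)=\tau(p(v))$. The vertex links give $\tau(p(v)+1)=-\sigma(v)$. For the link of an edge $uv$, condition (11) says that $\sigma(u)\ne\sigma(v)$ if $y_j=0$, and that $\sigma(u)=\sigma(v)$ if $y_j=1$. This is the first assertion.

Conversely, let $\sigma$ be given. Define $\tau$ and $y_j=y'_j$ by the relations just obtained, so that (11) holds.

Place $Z_1$ and $Z_2$ at the residues 1 and 5. In the shutdown, place $X$ at $\{0,2,4\}$ and $Y$ at 3. In the other blocks, place $X$ at $\{0,3\}$ and $Y$ at 2. Then $E=2$ and $k_X=2N+L$, so $\Phi_2=0$. Place the machines of strides $d$ and $D$ as in Section 3.2. Let those of stride $2D$ occupy all columns except the $2n$ columns $\tau(x)\,x$.

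For link $j$, choose the junctions (9) if $\tau(\hat p_j)=1$, and (10) otherwise. By (11), they lie in open columns. They are also all distinct. Indeed, the $4F$ numbers $\kappa_f$, $\kappa'_f$, $32F-\kappa_f$, $32F-\kappa'_f$ are distinct, and two links of the same family differ both in $\hat p_j$ and in $p'_j$.

Place the chords of link $j$ along its path from $j$ to $N/2-j$, and the short chords at $\pm(J+1),\dots,\pm R$. Apart from position 0, there remain $(16F-1)L+32Fn-2J$ pairs $\{u,u-N/2\}$. Give one pair to each machine of stride $N/2$.

The resulting schedule has $\Phi_1=\Phi_2=0$. It has $\Phi_3=0$ by Lemma 3.2, and $\Phi_4=0$ because $y=y'$. □

### 3.5. The cost coefficients

The *cut polytope* of $G$ is the convex hull of the incidence vectors of its cuts.

**Theorem 1.** *Let $G$ be an $h$-monotone graph with $n$ vertices. Let $F=h+1$ and $T=1536F(R+1)$, for an integer $R\ge100Fn$. There are a number $m$ with $R\le m\le T$ and schedules $S_\sigma$, $\sigma\in\{-1,1\}^n$, with the following property. For any integer edge weights $c$, one can compute positive integers $a_i,b_i,\mu$ and a number $\lambda$, in time polynomial in $T$ and the encoding length of $c$, such that:*

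*(i) the cost of $S_\sigma$ is $\lambda+\mu\,c(\sigma)$ for every $\sigma$;*

*(ii) some $S_\sigma$ is optimal, and every schedule that is not optimal costs at least $OPT+\mu$;*

*(iii) $a_i,b_i\le\mu\,\bigl((1+\|c\|_1)T\bigr)^{O(1)}$.*

*Moreover, the cut polytope of $G$ is affinely isomorphic to a face of the convex hull of all profiles.*

**Proof.** Let $\Phi_5=\sum_j c_j(1-y_j)$, where $j$ ranges over the edge links and $c_j$ is the weight of the corresponding edge. By Lemma 3.4, the values of $\Phi_5$ on $\mathcal S_4$ are exactly the numbers $c(\sigma)$.

Choose an integer $\Gamma=(1+\|c\|_1)T^{O(1)}$ that bounds, in absolute value, all coefficients of $\Phi_1,\dots,\Phi_5$ and all their values on schedules. Put $K=100T\Gamma$ and

$$\Phi=\sum_{l=1}^5K^{5-l}\Phi_l.$$

On $\mathcal S_4$ we have $\Phi=\Phi_5\le\Gamma$. Any other schedule lies in $\mathcal S_{l-1}\setminus\mathcal S_l$ for some $l\le4$. By (2), it satisfies

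$$\Phi\ge K^{5-l}\Bigl(\frac1T-\frac{2\Gamma}K\Bigr)\ge98\,\Gamma.\tag{12}$$

Each machine occurs for the first time in $\Phi_1$, $\Phi_2$ or $\Phi_3$. There the coefficients of both $k_i$ and $Q_i$ are at least $1/(12T)$, which exceeds $2\Gamma/K$. Hence all coefficients of $k_i$ and $Q_i$ in $\Phi$ are positive.

Let $\mu$ be the product of their denominators. Let $b_i$ be the coefficient of $k_i$ in $\mu\Phi$, and let $a_i$ be twice the coefficient of $Q_i$. By (1), every schedule costs $\lambda+\mu\Phi$ for a constant $\lambda$. This gives (i) and (iii). Statement (ii) follows from (12) and the integrality of $c$.

For $c=0$, the optimal schedules are those of $\mathcal S_4$, so their profiles span a face. In these profiles only the values $Q_i$ of the first and third chords of edge links vary. Each is a non-constant affine function of the corresponding $y_j$. The last assertion now follows from Lemma 3.4. □

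## 4. The size of linear formulations

Section 4.1 gives the upper bound. Sections 4.2 and 4.3 derive lower bounds from Theorem 1.

### 4.1. An exact formulation

The upper bound is a routine dynamic program over subsets, in the manner of Held and Karp (1962).

**Theorem 2.** *For all $m\le T$, PMP has an exact linear formulation of size $O(mT^32^T)$. It can be solved with $O(mT^32^T)$ arithmetic operations.*

**Proof.** We schedule the machines one after another in an acyclic network. A node $(i,U)$ means that the machines $1,\dots,i$ occupy the set $U\subseteq\{1,\dots,T\}$. A node $(i,U,s,t)$ means that $U$ is occupied and machine $i$ is being scheduled, with first service $s$ and latest service $t$. The arcs are:

- $(i-1,U)\to(i,U\cup\{s\},s,s)$ for $s\notin U$, with cost $b_i$;
- $(i,U,s,t)\to(i,U\cup\{t'\},s,t')$ for $t'>t$ and $t'\notin U$, with cost $b_i+a_i\binom{t'-t}2$;
- $(i,U,s,t)\to(i,U)$, with cost $a_i\binom{T+s-t}2$.

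Schedules correspond to paths of the same cost from $(0,\emptyset)$ to the nodes $(m,U)$. The unit flow polytope of this network is integral, and it has one inequality per arc. A shortest path computation gives the algorithm. □

### 4.2. A lower bound for exact formulations

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the argument of Yannakakis (1991) in the following form.

**Lemma 4.1.** *Consider a linear formulation of size $r$ and a set of instances $I=(a,b)$. Suppose that its minimum for $I$ is at least $\theta_I$. Then the matrix with entries $\mathrm{cost}_I(S)-\theta_I$ has nonnegative rank at most $r+1$.*

**Proof.** By Farkas' lemma, the objective minus $\theta_I$ agrees on the polyhedron with a nonnegative combination of the $r$ slacks and the constant 1. Evaluate this identity at the points $x^S$. □

We need the following matrices. Let $\Sigma=\{0,1\}^3$, and for $\xi,\zeta\in\Sigma$ let

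$$\chi(\xi,\zeta)=\xi_1+\zeta_1+\xi_2\zeta_2+\xi_3\zeta_3 \pmod 2.$$

Let $H$ be a connected graph whose vertices have labels in $\{0,1\}$ with an odd sum. For $x,y\in\Sigma^{E(H)}$, a vertex $v$ is *violated* if $\sum_{e\ni v}\chi(x_e,y_e)$ differs from its label modulo 2. The number $\mathrm{viol}(x,y)$ of violated vertices is odd, and hence at least 1.

The graph $H$ is *$k$-routable* if it has $2k+1$ terminals such that any set of disjoint pairs of terminals can be joined by edge-disjoint paths. Göös et al. (2018, Theorem 3 of the arXiv version) prove:

> *If $H$ is $k$-routable, the matrix with entries $\mathrm{viol}(x,y)-1$ has nonnegative rank $2^{\Omega(k)}$.*

We apply this to a graph $B_\ell$ with vertices $(s,x)$, where $0\le s\le2\ell$ and $0\le x<2^\ell$, ordered lexicographically. Vertex $(s-1,x)$ is joined to $(s,x)$ and to $(s,x')$, where $x'$ is $x$ with one bit flipped. For $s=1,\dots,2\ell$, this is bit $\ell-1,\dots,1,0,0,1,\dots,\ell-1$ respectively. In the first and last layers we also join $x$ to $x+1$.

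Without these last edges, $B_\ell$ is the Beneš network. For every permutation $\pi$, it contains vertex-disjoint paths from $(0,x)$ to $(2\ell,\pi(x))$, one for each $x$ (Beneš, 1965; see Leighton, 1992, Section 3.2).

The graph $B_\ell$ is connected and has maximum degree at most 4. It is 4-monotone: take the edges that keep $x$, those that raise a bit, those that lower a bit, and those inside a layer. It is also $(2^{\ell-1}-1)$-routable. To see this, take the terminals in the first layer and send each pair to two adjacent vertices of the last layer.

**Theorem 3.** *There is a constant $C$ such that, for every sufficiently large multiple $T$ of $C$, there is an $m=\Theta(T)$ for which every exact linear formulation of PMP has size $2^{\Omega(T/\log T)}$.*

**Proof.** Let $H=B_\ell$, with any labels of odd sum. We express $\mathrm{viol}$ by cuts, adapting the conflict graph of Göös et al.

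Form a graph $G$ by replacing each vertex $v$ of $H$ by a clique. The clique contains a *root* $v_0$, and a vertex $(v,\varphi)$ for each assignment $\varphi$ of elements of $\Sigma$ to the edges at $v$. Join the cliques of adjacent vertices completely.

List the cliques in the order of $H$. Each has at most $\Delta=8^4+1$ vertices. For fixed $i$ and $j$, the edges from the $i$th vertex of one clique to the $j$th vertex of another, along a monotone set of $H$, form a monotone set. So do the edges between the $i$th and $j$th vertices of the same clique. Thus $G$ is $5\Delta^2$-monotone, and it has $n=O(\ell2^\ell)$ vertices.

For a sign vector $\sigma$, let $\delta_{uu'}$ be 1 if $\sigma$ cuts $uu'$, and 0 otherwise. For $u=(v,\varphi)$, put $z_u=\delta_{v_0u}$, and call $u$ *selected* if $z_u=1$. Two such vertices *conflict* if their assignments disagree on a common edge. Conflicting vertices are adjacent in $G$. Given $y\in\Sigma^{E(H)}$, call $(v,\varphi)$ *good* if $\varphi$ and $y$ do not violate $v$. Define

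$$\Psi_y(\sigma)=|V(H)|-\sum_{u\text{ good}}z_u+\sum_{\{u,u'\}\text{ conflicting}}(z_u+z_{u'}-\delta_{uu'})+\Lambda\sum_{vv'\in E(H)}\delta_{v_0v'_0},$$

where $\Lambda$ is a large integer. Then $\Psi_y(\sigma)=|V(H)|+c^y(\sigma)$ for certain integer edge weights $c^y$.

We claim that $\Psi_y\ge1$. If the roots do not all have the same sign, this holds for large $\Lambda$, since $H$ is connected. Otherwise $z_u+z_{u'}-\delta_{uu'}=2z_uz_{u'}$. Deselecting a vertex that conflicts with another selected vertex then decreases $\Psi_y$. We may therefore assume that no two selected vertices conflict. In that case each clique contains at most one selected vertex. They cannot all contain a good one, because that would give an $x$ with $\mathrm{viol}(x,y)=0$. This proves the claim.

For $x\in\Sigma^{E(H)}$, let $\sigma_x$ give all roots the same sign and select exactly the assignments that agree with $x$. Then $\Psi_y(\sigma_x)=\mathrm{viol}(x,y)$.

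Now let $F=5\Delta^2+1$ and $C=1536F$, and write $T=C(R+1)$. Take the largest $\ell$ for which $100Fn\le R$. Then $2^\ell=\Omega(T/\log T)$. Apply Theorem 1 to $G$ and to each $c^y$, obtaining numbers $\lambda_y$ and $\mu_y$. The number $m$ and the schedules $S_\sigma$ do not depend on $y$.

By the claim, the instance for $y$ has $OPT\ge\theta_y:=\lambda_y+\mu_y(1-|V(H)|)$. Furthermore,

$$\mathrm{cost}_y(S_{\sigma_x})-\theta_y=\mu_y\bigl(\mathrm{viol}(x,y)-1\bigr).$$

The positive factors $\mu_y$ do not affect nonnegative rank. By Lemma 4.1, an exact formulation of size $r$ satisfies $r+1\ge2^{\Omega(2^\ell)}=2^{\Omega(T/\log T)}$. □

### 4.3. Nearly exact formulations

We first remove the monotonicity assumption from Theorem 1.

**Lemma 4.2.** *There is a constant $C'$ with the following property. Let $H$ be any graph with $M\ge2$ edges and no isolated vertices, and let $T\ge C'M\log M$ be a multiple of 7680. Then assertions (i)–(iii) of Theorem 1 hold for $H$, with $m=\Theta(T)$ and a polynomial-time construction.*

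**Proof.** Take the least $\ell$ with $2^\ell\ge2M$. Assign the $2M$ edge ends of $H$ to distinct vertices in the first layer of $B_\ell$, with the ends at each vertex of $H$ consecutive. Assign them also to distinct vertices in the last layer, with the two ends of each edge adjacent. Join the two copies of each end by vertex-disjoint paths.

Each vertex of $H$ is now represented by a tree, consisting of a segment of the first layer and the paths that leave it. The trees are disjoint. Each edge of $H$ is represented by an edge of the last layer.

Give that edge the weight of the edge it represents. Give the tree edges weight $\|c\|_1+1$, and all other edges weight 0. A cut containing a tree edge has positive weight, so it is worse than the empty cut. Sign vectors that are constant on the trees reproduce the cuts of $H$ and their weights. Now apply Theorem 1 to $B_\ell$, with $F=5$. □

**Theorem 4.** *There is a constant $C''$ such that, for every sufficiently large multiple $T$ of 7680, the following holds for some $m=\Theta(T)$. Every linear formulation whose minimum is always at least $(1-T^{-C''})\,OPT$ has size $2^{\Omega(\sqrt{T/\log T})}$.*

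**Proof.** Braun et al. (2015) show that the matrix with entries $(1-|A\cap B|)^2+1$, for $A,B\subseteq\{1,\dots,n\}$, has nonnegative rank $2^{\Omega(n)}$.

Apply Lemma 4.2 to the complete graph on $\{0,\dots,n\}$, with $n=\Theta(\sqrt{T/\log T})$. Let $\sigma_B$ be negative exactly on $B$, and put $z_i=\delta_{0i}$. Then

$$(1-|A\cap B|)^2=1-\sum_{i\in A}z_i+\sum_{i,j\in A,\ i<j}(z_i+z_j-\delta_{ij})=1+c^A(\sigma_B),$$

for integer weights $c^A$ with $\|c^A\|_1=O(n^2)$. Every cut is given by some $\sigma_B$, so the instance for $A$ has $OPT\ge\lambda-\mu$. By (iii), it also has $OPT\le\mu T^{C''}$ for an absolute constant $C''$.

The minimum of the formulation is therefore at least $OPT-\mu\ge\lambda-2\mu$. The cost of $S_{\sigma_B}$ exceeds $\lambda-2\mu$ by $\mu\bigl((1-|A\cap B|)^2+1\bigr)$. Lemma 4.1 completes the proof. □

In particular, no family of formulations with integrality gap $1+\varepsilon$ has size polynomial in $m$, $T$ and $1/\varepsilon$.

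## 5. Computational complexity

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. The unweighted maximum cut problem is NP-hard (Garey et al., 1976). Under ETH it cannot be solved in time $2^{o(M)}$ on graphs with $M$ edges. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the standard linear-size reduction from 3-SAT.

**Theorem 5.** *PMP is NP-hard on instances with $T=O(m)$ and positive coefficients $a_i,b_i\le m^{O(1)}$. Under ETH, these instances cannot be solved in time $2^{o(T/\log T)}$.*

**Proof.** Given a graph with $M$ edges, apply Lemma 4.2 with all weights equal to $-1$ and with $T=\Theta(M\log M)$. Then $OPT/\mu$ equals $\lambda/\mu$ minus the size of a maximum cut.

Put $W=2T^3$, and replace $a_i$ and $b_i$ by $\lceil Wa_i/\mu\rceil$ and $\lceil Wb_i/\mu\rceil$. By (iii), the new coefficients are polynomial in $T$, and hence in $m$. By (1), the new cost of a schedule exceeds $W/\mu$ times its old cost by an amount between 0 and $T+mT^2/2<W$.

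The new optimum, divided by $W$, therefore lies in $[OPT/\mu,\ OPT/\mu+1)$. It determines the size of a maximum cut. This proves NP-hardness. The second assertion follows because $T/\log T=O(M)$. □

## 6. Conclusions

We have shown that PMP represents cut problems with a nearly linear cycle length. As a result, the worst-case size of an exact linear formulation lies between $2^{\Omega(T/\log T)}$ and $2^{T}T^{O(1)}$, for cycle lengths divisible by a fixed constant. No polynomial-size strengthening of *FF* is exact on all instances, and no exact formulation improves on the exponent in the size of *SP* by more than a logarithmic factor. Under ETH the same limit applies to the running time of every exact algorithm, including branch and price with any branching rule.

The factor $\log T$ in the exponent remains open. It comes from the routing network, since Theorem 1 itself is linear for fixed $h$. Our construction uses positive service costs and many machines, so it does not settle the case $b=0$ or the case of fixed $m$. The constants are large, and the bounds do not explain the behavior of instances of practical size.
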